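# Power-Law Drifts Freeze Thompson Sampling Client Selection with a Warm-Started K-means Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Fed-TS framework of Li, Yan and Ding selects federated learning clients by Thompson sampling. A selected client fails when its drift exceeds a K-means threshold whose centroids are inherited from the previous round. We ask whether this closed loop can stop exploring forever. We assume independent, stationary drifts with continuous laws, full support and well-defined tail indices, and we let an empty cluster keep its centroid. If every client has a power-law tail, of any index, then Fed-TS with its participation size search almost surely freezes on one set of clients. A nonempty proper set is a possible limit exactly when one of its members has a power-law tail, whether or not its members are relevant. If the smallest tail index in the frozen set is $\gamma$, then $T^{\beta+o(1)}$ of the first $T$ rounds contain a failure, where $\beta$ is the largest root of $1-\beta=2^{-\gamma\beta}$. For $\gamma<1/\ln 2$, this number is asymptotic to $\ln T/(1-\gamma\ln 2)$. Outside a discrete set of indices, we also find the least number of failures that can exclude a client permanently.

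**Index Terms**—Federated learning, heavy tails, K-means, permanent exclusion, Thompson sampling

## I. INTRODUCTION

When new clients join a federated learning (FL) system, the server must decide which of them to trust. The Fed-TS framework [1] does this with three components. Thompson sampling (TS) picks the clients. A K-means threshold turns their drifts into successes and failures. A size search sets the number of participants from the skewness of the posteriors.

The regret analysis in [1] gives each client a fixed success probability. In that model a mistake is temporary, since TS keeps revisiting rejected clients. In the algorithm itself, the success probabilities depend on the threshold, and the threshold depends on earlier drifts. This raises a question: *can the threshold's memory make TS stop revisiting clients altogether?*

The answer depends on the tails of the drifts. A large drift raises the upper centroid, which then stays put until another drift of at least half that size arrives. Meanwhile the selected clients succeed, and their posteriors move toward 1. The posteriors of the other clients do not move. Power-law tails are a relevant case, having been reported for gradient noise [2] and in FL [3].

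Under the model of Sections III and IV, we prove the following.

- We find the exact growth exponent of the number of rounds with a failure, for a fixed set of clients. It has a phase transition at tail index $1/\ln2$ (Theorem 1).
- If all clients have power-law tails, possibly with different indices, then Fed-TS with the size search freezes almost surely (Theorem 2).
- We identify the proper sets on which Fed-TS can freeze, and how many failures a permanent exclusion requires (Theorem 3). One power-law client already makes the expected number of irrelevant selections linear in $T$ (Corollary 1).

## II. RELATED WORK

### A. K-means on streams and with heavy tails

Bouton and Pagès [4] prove uniform ergodicity of constant-gain competitive learning under assumptions on the support of the data. Dasgupta, Mahajan and So [5] prove convergence of online K-means with decreasing steps and bounded data. For batch K-means, Pollard [6] proves consistency under finite variance. Blanchard, Jaffe and Zhivotovskiy [7] show that, with infinite variance, outliers can capture a cluster and destroy consistency. Their work is the closest in mechanism. The effect studied here comes from the warm start, and it occurs at every finite tail index.

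### B. TS beyond fixed reward distributions

Multiple-play TS has optimal logarithmic regret for fixed Bernoulli rewards [8]. Under pairwise relative feedback, the variant in [9] still samples every arm infinitely often. Misspecification can make the regret of optimized algorithms polynomial [10], and the long-run dynamics of misspecified TS are studied in [11]. We know of no earlier result in which a learned threshold ends exploration almost surely.

Several of our tools are borrowed. We use the Beta–binomial identity as in [12], and Lyapunov drift arguments in the style of [13]. The exponent comes from a moment equation of the Cramér–Kesten–Goldie type [14]. Slowdown by sojourns of infinite mean is familiar from Bouchaud's trap model [15].

## III. THE CLOSED-LOOP SCENARIO

There are $N\ge3$ new clients. After round $t$, client $i$ has $s_i(t)$ successes and $f_i(t)$ failures in $n_i(t)=s_i(t)+f_i(t)$ selections. All counts start at zero.

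### A. Client Participation Phase

In round $t$, the server draws independent samples
$$\theta_i\sim\mathrm{Beta}\big(s_i(t-1)+1,\ f_i(t-1)+1\big).$$
The clients with the $p_t$ largest samples form the *cohort* $S_t$. Client $i$ is *counted* in round $t$ if $s_i(t-1)\ge f_i(t-1)$. We treat both cases of [1].

- **Fixed mode.** Here $p_t=p$ with $2\le p<N$. We put $L=0$.
- **Search mode.** Here $p_t=N$ during $L\ge1$ warm-up rounds. Afterwards $p_t$ is the number of counted clients, or 1 if there are none.

The search mode is Algorithm 3 of [1] started from full participation, because the skewness statistic used there has the sign of $s_i-f_i$.

### B. Distribution Updating Phase

Each $i\in S_t$ produces a drift $D_{i,t}\ge0$. In [1], this is a constant multiple of the squared distance between the client's model and a reference model. The server keeps centroids $0\le\ell_t<c_t$, with arbitrary initial values, and the threshold
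$$\alpha_t=(\ell_t+c_t)/2 .$$

Each round performs one K-means step, as in Eqs. (9) and (10) of [1]. The new centroid $\ell_t$ is the mean of the cohort's drifts that are at most $\alpha_{t-1}$, and $c_t$ is the mean of the others. Client $i$ then succeeds if $D_{i,t}\le\alpha_t$, and fails otherwise.

The formula in [1] is undefined for an empty cluster. **We let an empty cluster keep its centroid**, as competitive learning does [4]. The last remark of Section V discusses this convention.

## IV. PROBLEM FORMULATION

**Assumption 1.** The variables $D_{i,t}$ are independent of each other and of the server's randomness. Their law depends only on $i$, is continuous, and has support $[0,\infty)$.

**Assumption 2.** Each client has a *tail index* $\gamma_i\in(0,\infty]$. That is, for every $\lambda>1$,
$$\lim_{x\to\infty}\frac{\Pr(D_{i,t}>\lambda x)}{\Pr(D_{i,t}>x)}=\lambda^{-\gamma_i},\qquad\text{where }\lambda^{-\infty}=0 .$$

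Both assumptions hold throughout. A *power-law tail* means $\gamma_i<\infty$. Chi-square and lognormal drifts have $\gamma_i=\infty$.

For a nonempty set $S$, put
$$G_S(x)=\Pr\Big(\max_{i\in S}D_{i,t}>x\Big),\qquad \gamma_S=\min_{i\in S}\gamma_i .$$
Iterating Assumption 2 gives $\Pr(D_{i,t}>x)=x^{-\gamma_i+o(1)}$, with decay faster than every power if $\gamma_i=\infty$. Also $G_S(x)\sim\sum_{i\in S}\Pr(D_{i,t}>x)$. Hence $G_S$ has tail index $\gamma_S$.

**Definition 1. (Freezing)** The process *freezes on $S$* if $S_t=S$ for all large $t$.

Let $\Phi_T$ be the number of rounds up to $T$ that contain a failure. We want the growth of $\Phi_T$ and the sets on which the process can freeze.

Write $M_t=\max_{i\in S_t}D_{i,t}$, and let $\mathcal G_t$ be the history before round $t$ together with $S_t$. Round $t$ is *active* if $M_t>\alpha_{t-1}$. Given $\mathcal G_t$, this has probability $h_t=G_{S_t}(\alpha_{t-1})$. Let $A_T$ count the active rounds up to $T$. The update rule gives three facts.

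- **(F1)** Always $c_t/2\le\alpha_t<c_t$ and $c_t\ge M_t/N$.
- **(F2)** In an inactive round, $c_t=c_{t-1}$ and $\ell_t$ is the cohort's mean drift.
- **(F3)** In an active round, $c_{t-1}/2<c_t\le M_t$. Hence the largest drift fails, and $\Phi_T\ge A_T$.

## V. THEORETICAL ANALYSIS

### A. The Number of Failed Explorations

**Definition 2. (Failure exponent)** For $\gamma<\infty$, let $\beta(\gamma)$ be the largest root in $[0,1)$ of
$$1-\beta=2^{-\gamma\beta}. \tag{1}$$
Put $\beta(\infty)=1$.

By convexity, $\beta(\gamma)>0$ exactly when $\gamma\ln2>1$. Moreover, $2^{-\gamma b}<1-b$ for $0<b<\beta(\gamma)$, and the reverse inequality holds for $\beta(\gamma)<b<1$.

**Lemma 1.** *Let $\gamma_S<\infty$ and $s>\gamma_S\beta(\gamma_S)$. There are $x_0,z_0\ge2$ and $\epsilon\in(0,1)$ such that, whenever $S_t=S$ and $c_{t-1}\ge x_0$,*
$$\mathbb E\big[\min(c_t/c_{t-1},z_0)^s\ \big|\ \mathcal G_t,\ t\text{ is active}\big]\ge1+2\epsilon .$$

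The proof is in Appendix A.

**Theorem 1. (Exact failure rate)** *Suppose that the same cohort $S$ is selected in every round, and let $\gamma=\gamma_S$. For any initial centroids, almost surely,*
$$\lim_{T\to\infty}\frac{\ln\Phi_T}{\ln T}=\beta(\gamma).$$
*If $\gamma<1/\ln2$, then almost surely*
$$\lim_{T\to\infty}\frac{\Phi_T}{\ln T}=\frac1{1-\gamma\ln2}.$$

The proof is in Appendix B.

**Remark:** For finite $\gamma$, the success frequency of every member tends to 1, however large its drifts are. If the distance between models has tail index $a$, then the drift has index $a/2$. Stable noise with $a<2$, as considered in [2], therefore lies in the logarithmic phase.

### B. Almost Sure Freezing

Theorem 1 concerns a fixed cohort. An adaptive rule could use lighter-tailed clients while the threshold is low, and heavier-tailed clients to shorten the wait while it is high. The next lemma shows that failures remain polynomially rare under every such rule.

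**Lemma 2.** *Suppose that every $\gamma_i$ is finite. There is $\rho<1$ such that, under any rule that chooses a nonempty $S_t$ from the past, almost surely $\Phi_T\le T^\rho$ for all large $T$.*

The proof is in Appendix C.

**Theorem 2. (Freezing)** *Suppose that every $\gamma_i$ is finite. In search mode, Fed-TS almost surely freezes on a random nonempty set $S_\infty$. The limits of Theorem 1 then hold with $\gamma=\gamma_{S_\infty}$.*

The proof is in Appendix D.

### C. Possible Limits and Permanent Exclusion

**Theorem 3. (Possible limits)** *Consider either mode. Let $S$ be a nonempty proper subset of the clients, with $|S|=p$ in fixed mode. Put $\beta=\beta(\gamma_S)$.*

*(a) Almost surely on the event of freezing on $S$, the final failure count $f_j$ of each $j\notin S$ satisfies $f_j>L/2$ and $(f_j+1)(1-\beta)\ge1$.*

*(b) Let $k$ be an integer with $k>L/2$ and $(k+1)(1-\beta)>1$. With positive probability, Fed-TS freezes on $S$ and every $j\notin S$ has exactly $k$ failures.*

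*In particular, freezing on $S$ has positive probability if and only if $\gamma_S<\infty$.*

**Corollary 1.** *Suppose that some client has a power-law tail.*

*(a) In either mode, each of the other clients has a positive probability of being selected only finitely often.*

*(b) In either mode, label any nonempty set of clients irrelevant, and let $R_T$ count their selections up to round $T$. Then $\liminf_T\mathbb E[R_T]/T>0$.*

*(c) In search mode, the probability that all $N$ clients are selected in every round tends to 1 as $L\to\infty$.*

Both statements are proved in Appendix E.

**Remark:** By part (a), the training interval of a relevant client can be infinite. By part (c), a long warm-up switches the filter off. This does not contradict a regret bound derived for fixed success probabilities. It shows that this hypothesis can fail even when the drifts are stationary.

**Remark:** Suppose instead that an empty upper cluster is re-seeded at the largest drift of the round. A cohort with at least two members then almost surely produces a failure in every round. The proof of Theorem 3(a), with $\beta=1$, rules out freezing on any such proper cohort.

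## VI. EXAMPLES

Let $\gamma_S<\infty$. By Theorem 3, the least number of failures that permits permanent exclusion is
$$k^*=\max\Big\{\lfloor L/2\rfloor+1,\ \big\lfloor 1/(1-\beta)\big\rfloor\Big\},$$
unless $1/(1-\beta)$ is an integer greater than 1. In that case the second entry is determined only to within one. The table solves (1) for the fixed mode. It involves no simulation.

| $\gamma_S$ | $\Phi_T$ | $k^*$ |
|---|---|---|
| $1$ | $\sim\ln T/(1-\ln2)$ | 1 |
| $1.5$ | $T^{0.075\ldots+o(1)}$ | 1 |
| $2$ | $T^{1/2+o(1)}$ | 1 or 2 |
| $3$ | $T^{0.817\ldots+o(1)}$ | 5 |
| $4$ | $T^{0.922\ldots+o(1)}$ | 12 |

Since $\beta(2)=1/2$, there is a second transition at index 2. In fixed mode, a single failure can exclude a client forever when $\gamma_S<2$, and it cannot when $\gamma_S>2$.

## VII. CONCLUSION

In our model, power-law drifts push the warm-started threshold upward until failures become polynomially rare. TS then stops revisiting excluded clients, and the size search can settle on any cohort. The results are asymptotic, and they assume stationary, independent drifts and the stated rule for empty clusters. We have not settled whether freezing is almost sure in fixed mode, nor the borderline values of $k^*$.

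## APPENDIX

We use Lévy's extension of the Borel–Cantelli lemmas [16, §12.15]. Almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. In that case, the number of occurrences is asymptotic to the partial sum.

We also use the identity
$$\Pr(1-\theta\le y)=\Pr\big(\mathrm{Bin}(s+f+1,y)\ge f+1\big),\qquad\theta\sim\mathrm{Beta}(s+1,f+1). \tag{2}$$

Fix $K<\infty$ such that $G_S(x/2)\le KG_S(x)$ for all $x\ge0$ and all $S$ with $\gamma_S<\infty$. By (F1) and (F2), a round with a failure has $M_t>c_{t-1}/2\ge\alpha_{t-1}/2$. So if only cohorts of finite index are used,
$$\mathbb E[\Phi_T]\le K\,\mathbb E[A_T]. \tag{3}$$

### A. Proof of Lemma 1

Write $\alpha=\alpha_{t-1}$ and $\gamma=\gamma_S$, and condition on the round being active. As $\alpha\to\infty$, the ratio $M_t/\alpha$ converges in law to a variable $Y$ with $\Pr(Y>y)=y^{-\gamma}$ for $y\ge1$. Two or more drifts exceed $\alpha$ with conditional probability at most $N^2G_S(\alpha)$. Otherwise $c_t=M_t$. Hence $c_t/\alpha$ also converges in law to $Y$.

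For $b=s/\gamma<1$ we have $\mathbb E(Y/2)^s=2^{-\gamma b}/(1-b)>1$. For $b\ge1$ this moment is infinite. In both cases $\mathbb E\min(Y/2,z_0)^s>1$ for large $z_0$. Since $c_t/c_{t-1}\ge c_t/(2\alpha)$ and $\alpha\ge c_{t-1}/2$, the lemma follows. ∎

### B. Proof of Theorem 1

Write $G=G_S$ and $\beta=\beta(\gamma)$.

**Step 1: upper bound.** We may assume $\gamma<\infty$. Fix $s>\gamma\beta$, take the constants of Lemma 1, and put $x=T^{1/\gamma}$ with $T$ large. Let $V(c)=\bar c^{\,s}$, where $\bar c$ is $c$ clipped to $[x_0,z_0x]$. Put $\Delta_t=\mathbb E[V(c_t)-V(c_{t-1})\mid\mathcal G_t]$.

- If $c_{t-1}\le x_0$, then $V$ cannot decrease. By (F1), $c_t\ge2x_0$ with probability at least $G(2Nx_0)$. So $\Delta_t$ is at least a positive constant.
- If $x_0<c_{t-1}\le x$, then $\Delta_t\ge\epsilon h_t$ by Lemma 1.
- If $c_{t-1}>x$, then $h_t\le G(x/2)$ and $\Delta_t\ge-(z_0x)^sh_t$.

Thus $\Delta_t\ge\epsilon_1h_t-2(z_0x)^sG(x/2)$ for some $\epsilon_1\in(0,1)$ independent of $T$. Summing over $t$ gives
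$$\epsilon_1\mathbb E[A_T]\le(z_0x)^s\big(1+2TG(x/2)\big)=T^{s/\gamma+o(1)} .$$
Apply (3), Markov's inequality and Borel–Cantelli along $T=2^k$. This gives $\limsup\ln\Phi_T/\ln T\le s/\gamma$ almost surely. Now let $s\downarrow\gamma\beta$.

**Step 2: the lower centroid is negligible.** Let $\tau_0=0$, and let $\tau_n$ be the $n$-th active round. Put $C_n=c_{\tau_n}$ and $\sigma_n=\tau_{n+1}-\tau_n$. Write $\mathbb E_n$ and $\Pr_n$ for conditioning on the history through $\tau_n$. Every round of the stretch $(\tau_n,\tau_{n+1}]$ has $h_t\ge G(C_n)$, so $\mathbb E_n\sigma_n\le1/G(C_n)$.

Fix $\delta\in(0,1/2]$. Put $g=G(\delta C_n)$ and $h=G((1+\delta)C_n/2)\le g$, and suppose $g\le1/2$. Call a round $t$ of the stretch *high* if $\ell_{t-1}>\delta C_n$, and *low* otherwise. Let $\sigma^+$ and $\sigma^-$ be their numbers.

Low rounds have $h_t\ge h$, and the stretch contains exactly one active round. Hence $\mathbb E_n\sigma^-\le1/h$. By (F2), a high round either opens the stretch or follows a round of the stretch whose largest drift exceeds $\delta C_n$. Hence $\mathbb E_n\sigma^+\le1+g(\mathbb E_n\sigma^++1/h)$, which gives
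$$h\,\mathbb E_n\sigma^+\le4g. \tag{4}$$

Let $a_n=\alpha_{\tau_{n+1}-1}$. High rounds have $h_t\le h$, so (4) implies
$$\Pr\nolimits_n\big(a_n>(1+\delta)C_n/2\big)\le4G(\delta C_n). \tag{5}$$

Finally, since $G$ is continuous, the variable
$$E_n=\ln\big(G(a_n)/G(M_{\tau_{n+1}})\big)$$
is standard exponential. It is independent of $a_n$ and the history through $\tau_n$. In particular, the $E_n$ are i.i.d.

**Step 3: lower bound.** We may assume $\beta>0$, and we allow $\gamma=\infty$. Fix $b\in(0,\beta)$ and put $U_n=G(C_n)^{-b}$. By (F3),
$$\mathbb E_nU_{n+1}\le\mathbb E_n\big[G(a_n)^{-b}e^{bE_n}\big]=\frac{\mathbb E_nG(a_n)^{-b}}{1-b}\le\frac{U_n}{1-b}.$$
For large $C_n$, (5) improves this to
$$\frac{\mathbb E_nU_{n+1}}{U_n}\le\frac1{1-b}\left[\Big(\frac{G(C_n)}{G((1+\delta)C_n/2)}\Big)^b+4G(\delta C_n)\right].$$
As $C_n\to\infty$, the right side tends to $((1+\delta)/2)^{\gamma b}/(1-b)$. This is below 1 for small $\delta$. So $\mathbb E_nU_{n+1}\le\lambda U_n+K'$ for constants $\lambda<1$ and $K'$, and therefore $\sup_n\mathbb EU_n<\infty$.

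Jensen's inequality gives $\mathbb E_n\sigma_n^b\le U_n$. Subadditivity of $x\mapsto x^b$ then gives $\mathbb E\tau_n^b=O(n)$. By Borel–Cantelli along $n=2^k$, almost surely $\tau_n\le n^{1/b+o(1)}$. Thus $\Phi_T\ge A_T\ge T^{b-o(1)}$. Now let $b\uparrow\beta$.

**Step 4: the logarithmic phase.** Suppose $\mu=1-\gamma\ln2>0$, and put $X_n=-\ln G(C_n)$. By (F3), $X_{n+1}-X_n\ge-\ln K$. If exactly one drift exceeds $a_n$ in round $\tau_{n+1}$, then
$$X_{n+1}-X_n=E_n-\ln\big(G(a_n)/G(C_n)\big). \tag{6}$$
The contrary event has conditional probability at most $N^2G(C_n/2)$. So for $r\in(0,1)$,
$$\frac{\mathbb E_nG(C_{n+1})^r}{G(C_n)^r}\le\frac1{1+r}\Big(\frac{G(C_n/2)}{G(C_n)}\Big)^r+K^rN^2G(C_n/2).$$
As $C_n\to\infty$, the right side tends to $2^{\gamma r}/(1+r)$. Fix $r$ so small that this limit is below 1. The ratio is then at most some $\lambda<1$ whenever $C_n\ge x_1$, for a suitable $x_1$.

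By (F1), $\sup_nC_n=\infty$ almost surely. Once $C_n\ge x>x_1$, the supermartingale maximal inequality bounds the probability of ever falling below $x_1$ by $(G(x)/G(x_1))^r$. Letting $x\to\infty$ shows that almost surely $C_n\ge x_1$ for all large $n$. For each $m$,
$$\mathbb E\sum_{n\ge m}G(C_n)^r\,\mathbb I(C_m,\dots,C_{n-1}\ge x_1)\le\frac1{1-\lambda}.$$
Hence almost surely $C_n\to\infty$, and $\sum_nG(\delta C_n)<\infty$ for every $\delta>0$.

By Lévy's lemma and (5), equation (6) holds for all large $n$, and $a_n/C_n\to1/2$. The strong law of large numbers gives $X_n/n\to\mu$.

During the $n$-th stretch, $e^{-X_n}\le h_t\le Ke^{-X_n}$. So $\sigma_n$ lies outside $[n^{-2}e^{X_n},\,n^2e^{X_n}]$ with probability at most $(K+1)n^{-2}$. It follows that $\ln\tau_n/n\to\mu$, and so $A_T/\ln T\to1/\mu$.

It remains to count inactive rounds with a failure. Such a round of the $n$-th stretch has $C_n/2\le\alpha_t<M_t\le\alpha_{t-1}$. Therefore
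$$\ell_{t-1}>\ell_t\ge M_t/N>C_n/(2N),$$
and the round is high for $\delta=1/(2N)$. For large $C_n$, (4) bounds the conditional mean number of such rounds by
$$G(C_n/2)\,\mathbb E_n\sigma^+\le Kh\,\mathbb E_n\sigma^+\le4K\,G(\delta C_n).$$
This is summable, so $\Phi_T-A_T$ is almost surely bounded. ∎

### C. Proof of Lemma 2

We repeat Step 1 above with a test function whose exponent decreases slowly. Choose $b\in(0,1)$ and $\Lambda>0$ such that, for every nonempty $S$,
$$s_S:=\frac b{1/\gamma_S+1/\Lambda}>\gamma_S\,\beta(\gamma_S).$$
This is possible because each $\beta(\gamma_S)<1$. Take constants $x_0,z_0,\epsilon$ for which Lemma 1 holds for all the pairs $(S,s_S)$.

For $u\ge0$, let $w(u)=(1+\Lambda u)^b$. This function is increasing and concave, with $w\ge1$ and $|w''|\le\Lambda^2$. Moreover,
$$w(u)\ge\gamma_Su\quad\Longrightarrow\quad w'(u)=\frac b{1/(\Lambda w(u))+u/w(u)}\ge s_S. \tag{7}$$
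Since $b<1$, there is $u_0$ with $w(u)<\gamma_Su$ for all $u\ge u_0$ and all $S$. For a large parameter $H$, define
$$V(c)=H^{\,w(\ln\bar c/\ln H)-1},$$
where $\bar c$ is $c$ clipped to $[x_0,H^{u_0+1}]$. Then $V$ is nondecreasing, and $1\le V\le H^B$ with $B=w(u_0+1)$.

Write $c=c_{t-1}$, $S=S_t$ and $u=\ln c/\ln H$. Define $\Delta_t$ as before. There are three cases.

**Case 1: $c\le x_0$.** Here $V$ cannot decrease, and $c_t\ge2x_0$ with probability at least $G_S(2Nx_0)$. Also $V(2x_0)/V(x_0)\ge2^{w'(u_0+1)}>1$. So $\Delta_t$ is at least a positive constant independent of $H$.

**Case 2: $c>x_0$ and $w(u)\ge\gamma_Su$.** Here $u<u_0$. For $z\in[1/2,z_0]$ and $H\ge z_0$, Taylor's formula gives
$$V(cz)\ge V(c)\,z^{w'(u)}\exp\big(-\Lambda^2(\ln z_0)^2/\ln H\big).$$
In an active round, apply this with $z=\min(c_t/c,z_0)$. By Lemma 1, (7) and Jensen's inequality, the conditional mean of $z^{w'(u)}$ is at least $1+2\epsilon$. Hence $\Delta_t\ge\epsilon h_t$ for large $H$.

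**Case 3: $c>x_0$ and $w(u)<\gamma_Su$.** Put $\bar u=\min(u,u_0+1)$. Then $w(\bar u)<\gamma_S\bar u$ and $1/\gamma_S<\bar u\le u_0+1$. For large $H$, uniformly in this range,
$$h_t\le G_S(H^{\bar u}/2)\le H^{-\gamma_S\bar u+1/2}.$$
Since $V(c)\le H^{\gamma_S\bar u-1}$, we get $h_t\le h_tV(c)\le H^{-1/2}$. In particular $\Delta_t\ge-H^{-1/2}$.

In all cases, $\Delta_t\ge\epsilon_1h_t-2H^{-1/2}$ for a constant $\epsilon_1\in(0,1)$. Summing over $t$ gives
$$\epsilon_1\mathbb E[A_T]\le H^B+2TH^{-1/2}.$$
Take $H=T^{1/(2B)}$. By (3), $\mathbb E[\Phi_T]=O(T^{1-1/(4B)})$. Markov's inequality and Borel–Cantelli along $T=2^k$ prove the lemma for every $\rho\in(1-1/(4B),1)$. ∎

### D. Proof of Theorem 2

By Lemma 2, almost surely $f_i(t)\le t^\rho$ for all $i$ and all large $t$.

**Step 1: counted clients are selected often.** A counted client samples above $1/2$ with probability at least $1/2$. An uncounted client samples below $1/2$ with probability at least $1/2$. So a counted client is selected with conditional probability at least $2^{-N}$.

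Let $m_i(t)$ be the number of rounds up to $t$ in which $i$ is counted. If $m_i(t)\to\infty$, then Lévy's lemma gives
$$n_i(t)\ge2^{-N-1}m_i(t)\qquad\text{for all large }t. \tag{8}$$

**Step 2: the counted set is usually the same.** Let $J$ be the random set of clients that are counted in all large rounds. Suppose $m_j(t)\ge2^{N+2}t^\rho$ at a sufficiently large $t$. By (8), $n_j(t)\ge2f_j(t)$, so $j$ is counted in round $t+1$. Since $\rho<1$, this gives $m_j(t+1)\ge2^{N+2}(t+1)^\rho$. By induction, $j\in J$.

Hence $m_j(t)=O(t^\rho)$ for every $j\notin J$. Call a round *regular* if its counted set is $J$. We have shown that there are infinitely many regular rounds.

Also $n_j(t)\le2(2t)^\rho$ for $j\notin J$ and large $t$. Otherwise $j$ would be counted throughout $(t,2t]$, contradicting the bound on $m_j$. At least $t$ selections occur by round $t$, so $J$ is nonempty.

**Step 3: late regular rounds select $J$.** Fix an integer $k>2/(1-\rho)$, and put $y=t^{-(1-\rho)/2}$. For a pair $(i,j)$, let $Q_t(i,j)$ be the event that $\theta_j>\theta_i$ in round $t$ and that the counts before this round satisfy
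$$n_i\ge2^{-N-2}t,\qquad f_i\le t^\rho,\qquad s_j<f_j,\qquad f_j\ge k .$$
Given such counts and large $t$, identity (2) and Chernoff's bound give
$$\Pr(1-\theta_i>y)\le\exp(-2^{-N-5}ty).$$
Since $n_j+1\le2f_j$, identity (2) also gives
$$\Pr(1-\theta_j\le y)\le2^{n_j+1}y^{f_j+1}\le(4y)^{k+1}.$$
Both bounds are summable in $t$. So almost surely only finitely many events $Q_t(i,j)$ occur.

Suppose that a late regular round has $S_t\ne J$. Then some selected $j\notin J$ has a larger sample than some $i\in J$. As the round is late, $j$ is among the clients selected infinitely often. Its failure count tends to infinity, since otherwise $j$ would belong to $J$. Together with (8), this shows that $Q_t(i,j)$ occurs, which is impossible for large $t$.

So every late regular round has $S_t=J$. Such a round leaves the counts outside $J$ unchanged, and the next round is again regular. The process therefore freezes on $J$.

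**Step 4: the failure rate.** For each deterministic $t_1$ and $S$, define the *forced process* that selects $S$ in every round after $t_1$, using the same drifts. Theorem 1 applies to it. There are countably many pairs $(t_1,S)$, and a frozen trajectory coincides with one of these processes. ∎

### E. Proofs of Theorem 3 and Corollary 1

**Part (a).** Work on the event of freezing on $S$. The argument of Step 4 above applies in both modes and gives $\Phi_t=t^{\beta+o(1)}$.

Fix $j\notin S$. In a late round $t$, let $i\in S$ have the most failures, and put $y_t=(f_i+1)/(2t)$. Then $y_t\ge t^{\beta-1-o(1)}$ and $y_t\ge1/(2t)$. By (2) and Markov's inequality, $\Pr(1-\theta_i>y_t)\ge1/2$. By (2) again, $\Pr(1-\theta_j\le y_t)\ge y_t^{f_j+1}$. Since $\theta_j>\theta_i$ forces $S_t\ne S$,
$$\Pr(S_t\ne S\mid\text{past})\ge\tfrac12\,y_t^{\,f_j+1}.$$
By Lévy's lemma, these probabilities have a finite sum. This requires $f_j\ge1$ and $(f_j+1)(1-\beta)\ge1$.

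In search mode, $j$ must end uncounted, by Step 1 of Appendix D. Hence $f_j>n_j/2\ge L/2$.

**Part (b).** Every pattern of rewards has positive probability in every round. To see this, write $c=c_{t-1}$. Put the intended successes in $[0,c/2]$ and the intended failures in $(4c,5c)$. If there are intended failures, then $\alpha_t\in(2c,3c)$. If there are none, then $\alpha_t\ge c/2$. Likewise, every cohort of size $p_t$ has positive probability.

We can therefore prescribe the following finite history. Members of $S$ always succeed. Each $j\notin S$ fails $\min(k,L)$ times during the warm-up. It receives its remaining failures, up to a total of $k$, in rounds whose cohort consists of $j$ and $|S|-1$ members of $S$. This respects the rule for $p_t$, because in search mode the counted set after the warm-up is $S$. Let $t_1$ be the last round of this history, and condition on the past through $t_1$.

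Consider the forced process that selects $S$ after $t_1$. Let $W_m$ be the event that all its drifts in the first $m$ rounds are at most $c_{t_1}/2$. This event has positive probability, and it produces no failures. By (F2), the law of the centroids after those rounds, given $W_m$, does not depend on $m\ge1$.

Let $\Phi'_u$ count the rounds with a failure among the next $u$ rounds. The hypothesis on $k$ implies $\beta<1$, so Theorem 1 shows that $\sup_u(2\Phi'_u-u)$ is almost surely finite. Its law given $W_m$ does not depend on $m$. For large $m$, it is therefore at most $m$ with positive probability. On that event, the counted set of the forced process is $S$ forever.

Let $\pi_t>0$ be the probability that $S$ holds the $|S|$ largest samples, computed from the counts of the forced process. Choose $\zeta$ with $1/(k+1)<\zeta<1-\beta$, and put $y=t^{-\zeta}$. Each member has $n_i\ge t-t_1-1$ and $f_i\le t^{\beta+o(1)}=o(ty)$. By (2) and Chernoff's bound, for large $t$,
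$$1-\pi_t\le\sum_{i\in S}\Pr(1-\theta_i>y)+\sum_{j\notin S}\Pr(1-\theta_j\le y)\le Ne^{-ty/16}+\sum_{j\notin S}2^{n_j+1}y^{k+1}.$$
The counts $n_j$ are constant, so this is summable. Hence $\prod_{t>t_1}\pi_t>0$.

Condition on all the drifts, within the event just constructed. The product is then the probability that Fed-TS follows the forced process forever. This proves (b).

For the last claim of the theorem, a suitable $k$ exists when $\beta<1$, and the condition in (a) cannot hold when $\beta=1$. ∎

**Corollary 1.** For (a), apply Theorem 3 to a cohort that contains the power-law client and omits the given client. For (b), apply it to a proper cohort containing both the power-law client and an irrelevant client, and use Fatou's lemma.

For (c), force the full cohort from the first round. By Theorem 1, the probability that $\Phi_t\le t/2$ for all $t\ge L$ tends to 1 as $L\to\infty$. On this event every client is counted in every round after the warm-up, so Fed-TS coincides with the forced process. ∎
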